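# A linear programming-based algorithm with the optimal asymptotic rate exp(−Θ(s/n)) for strictly feasible convex programs of class $C^s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a cutting plane algorithm is presented for convex programs in $n$ variables whose objective and constraints are $s\ge3$ times continuously differentiable. Only values and gradients are evaluated, and the optimization subproblems are linear programs. On every such problem with an optimal solution and a strictly feasible point, the asymptotic error reduction factor per evaluation is proved to be at most $(1-1/e)^{s/n}$. This is the $s$th power of the classical factor of the center of gravity method. No second-order, growth or strict complementarity condition is assumed. It is also proved that no deterministic method can guarantee a factor below $(1/2)^{(s+7)/n}$, even if it evaluates higher derivatives. The best factor is thus $\exp(-\Theta(s/n))$, with absolute constants, and a version of the algorithm attains this order without being given $s$. The upper bounds are asymptotic for each fixed problem, assume exact arithmetic and count evaluations only.

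*Keywords:* Convex programming; Cutting plane algorithms; Conjugate directions; Rate of convergence

## 1. Introduction

Cutting planes have been used in convex programming since the work of Kelley [8]. In 1965, Levin [11] and Newman [16] proposed generating each cut at the center of gravity of the remaining region. With $n$ variables, the resulting error bound decreases by the factor $(1-1/e)^{1/n}$ per evaluation. Nemirovsky and Yudin [15] proved that, for general convex functions, only the constant in the exponent can be improved.

For smooth problems, faster convergence is normally derived from regularity at the solution. Sequential quadratic programming relies on second-order sufficient conditions [7,20], and the regularized Newton method in [14] on an error bound. The combination of cutting planes and Newton steps noted in [9] needs strong convexity. Another line of work evaluates higher derivatives. It has produced optimal dimension-free rates, which are sublinear [2,10], and local superlinear convergence from cutting plane models of higher order [4]. These results leave open how much smoothness alone is worth to a method that evaluates only values and gradients.

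The starting point here is the sequential cutting plane algorithm of Still and Westerlund [19]. Its linear programming (LP) subproblems combine linearized constraints, a box trust region and conjugacy equations. The conjugacy equations play no part in the convergence proof of [19], which gives no rate. The experiments in [19] nevertheless show that they save many gradient evaluations.

In this paper it is shown that these three ingredients lead to the best possible asymptotic rate, up to an absolute constant in the exponent, once conjugacy is extended beyond second order. For solvable, strictly feasible convex programs of class $C^s$, the best factor that a deterministic method can guarantee lies between $(1/2)^{(s+7)/n}$ and $(1-1/e)^{s/n}$. One gradient is therefore asymptotically worth $s$ classical cuts, and access to all higher derivatives can only improve the constant.

Two natural approaches do not give this result. The classical analysis depends on the volume of the set of nearly optimal points, and a quadratic shows that higher smoothness does not enlarge this set. Taylor models of degree $s-1$ have error $O(\eta)$ at distance $\eta^{1/s}$, but recovering one such model from gradients takes at least $\binom{n+s-1}{n}/(n+1)$ evaluations, which cancels the gain. The gain has to be obtained with essentially one evaluation per cut.

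The main tool is Lemma 3. For a quadratic, the minimizers on parallel lines lie on a conjugate hyperplane [17]. The lemma shows that convexity forces a similar property at each even order below $s$. If a function grows like $t^k$ in some direction, then its $(k-1)$th derivative in that direction is nearly linear in the inner part of every low level set near the solution, however elongated the set is. The resulting hyperplanes remove the directions of low growth order, and an LP problem removes the directions of linear growth. Cuts are spent only on the remaining directions, where the accuracy $\eta^{1/s}$ suffices.

Several earlier ideas are used. The classification of directions combines facial reduction [3] with the ordering by growth known for convex functions of finite type [18]. Differentiating a degenerate equation until it becomes regular is the idea of deflation [13]. The parameters are found by enumeration, in the spirit of universal search [12]. This search has a finite cost on each problem, but the cost may be enormous, and no claim of practical efficiency is made.

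### 1.1. Overview

The problems considered have the form

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,m,\quad x\in\mathbb R^n. \tag{NLP}$$

Two assumptions are made throughout.

- (A1) The functions $f$ and $g_j$ are convex and of class $C^s$ on $\mathbb R^n$, where $s\ge3$ is an integer.
- (A2) There is an optimal solution $x^*$, with value $f^*$, and there is a point where all $g_j$ are negative.

Let $\lambda^*$ be a Lagrange multiplier vector at $x^*$. A direction $v$ is called *flat* if $f(x^*+tv)-f^*$ and all $g_j(x^*+tv)$ with $\lambda_j^*>0$ are $O(|t|^s)$ as $t\to0$. By convexity the flat directions form a subspace. Its dimension $d\le n$ is called the *flat dimension*.

An *evaluation* returns the values and gradients of $f,g_1,\dots,g_m$ at one point. A deterministic method chooses each point as a function of the earlier answers. Let

$$\operatorname{err}(x)=\max\{f(x)-f^*,g_1(x),\dots,g_m(x)\},$$

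and let $\operatorname{err}_N$ be the least error among the first $N$ evaluated points. The *asymptotic factor* is $\limsup_N\operatorname{err}_N^{1/N}$.

For $1\le d\le n$, let $\rho^*$ be the infimum of the factors that deterministic methods can guarantee on all problems satisfying (A1) and (A2) with flat dimension at most $d$. Theorems 8 and 10 give

$$(1/2)^{(s+7)/d}\le\rho^*\le(1-1/e)^{s/d}.$$

The case $d=n$ covers all problems satisfying (A1) and (A2). Below, $\|\cdot\|$ is the maximum norm and $\partial_v$ is the derivative in direction $v$.

## 2. Algorithm

The algorithm is called the conjugate cutting plane (CCP) algorithm. It performs a sequence of NLP iterations, each of which replaces a tolerance $\eta$ by $\eta'=\delta\eta$. An NLP iteration computes an affine subspace from conjugate directions and then performs LP subiterations in that subspace. The merit function is

$$F=\max_{0\le j\le m}f_j,\qquad f_0=f,\qquad f_j=f+\Gamma g_j\quad(j\ge1).$$

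### 2.1. Parameters

A run is determined by the following finite list of rational data.

1. A penalty parameter $\Gamma>0$, integers $s\ge3$ and $0\le q\le n$, and a basis $\bar v_1,\dots,\bar v_n$.
2. Exponents $\alpha_0,\dots,\alpha_m\in[1/s,1]$ and $1\ge\beta_1\ge\dots\ge\beta_n$, where $\beta_i>1/s$ for $i\le q$ and $\beta_i=1/s$ for $i>q$.
3. For each $i\le q$, a linear combination $\bar L_i$ of the $f_j$ and a positive integer $k_i<s$, which is either one or even. The index $i$ is called *linear* if $k_i=1$ and *curved* otherwise.
4. Positive integers $R$ and $M$, numbers $\delta,\eta_0\in(0,1)$, and starting points $p_0,\dots,p_{d'}$, where $d'=n-q$.

Let $\pi x\in\mathbb R^{d'}$ consist of the last $d'$ coordinates of $x$ in the basis $(\bar v_i)$. For the current tolerance, put $\tau_i=\eta^{\beta_i}$.

### 2.2. Conjugate directions

At a point $p$, directions $u_1,\dots,u_n$ and normals $w_1,\dots,w_q$ are computed successively. With $i'=\min\{i-1,q\}$, the direction $u_i$ is defined by

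$$u_i\in\bar v_i+\operatorname{span}\{\bar v_1,\dots,\bar v_{i'}\},\qquad w_l^Tu_i=0,\quad l\le i'. \tag{1}$$

For $i\le q$, put $w_i=\nabla G_i(p)$, where $G_i$ is the central difference

$$G_i(x)=\tau_i^{1-k_i}\sum_{r=0}^{k_i-1}(-1)^r\binom{k_i-1}{r}\bar L_i\Big(x+\big(\tfrac{k_i-1}{2}-r\big)\tau_iu_i\Big).$$

Both $G_i(p)$ and $w_i$ are obtained from $k_i$ evaluations. Note that $w_l$ approximates $\nabla^2\bar L_l(p)u_l$ when $k_l=2$. The equations in (1) are then conjugacy equations of the kind used in [19].

The *center* of $p$ is the point $\hat p\in p+\operatorname{span}\{u_i:i\text{ curved}\}$ that satisfies

$$G_i(p)+w_i^T(\hat p-p)=0\quad\text{for all curved }i. \tag{2}$$

Since $\pi u_i=0$ for $i\le q$, one has $\pi\hat p=\pi p$.

### 2.3. LP subiterations

The subiterations are given a polytope $K\subset\mathbb R^{d'}$, an affine map $\sigma:\mathbb R^{d'}\to\mathbb R^n$, and a point $c$ with its directions $u_i$. The trust region is

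$$T=\Big\{\sum_{i\text{ linear}}\xi_i\tau_iu_i:\ |\xi_i|\le R\Big\}.$$

At $z\in K$, one evaluation is made at $\sigma(z)$ and the following LP problem in $(t,b)$ is solved:

$$\begin{aligned}h(z)=\min\quad&t\\ \text{s.t.}\quad&f_j(\sigma(z))+\nabla f_j(c)^Tb\le t+(\eta')^{\alpha_j},\quad j=0,\dots,m,\\ &b\in T.\end{aligned} \tag{3}$$

The function $h$ is convex. Optimal dual variables $\lambda_j$ give the subgradient $\sum_j\lambda_j\nabla(f_j\circ\sigma)(z)$, and hence an affine minorant of $h$ that is exact at $z$.

Let $\check h$ be the maximum of the minorants generated so far in the NLP iteration, and let $U$ be the least value of $h$ found in the first stage below. Put

$$Q=\{z\in K:\check h(z)\le U\},\qquad P=\{z\in K:\check h(z)\le U+2\eta'\}.$$

#### 2.3.1. First stage

Problem (3) is first solved at the centroid of $K$. As long as $\min_K\check h<U-\eta'$, it is solved again at the centroid of the current $Q$.

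#### 2.3.2. Second stage

Fix $\zeta\in(0,1)$, depending only on $n$, such that

$$\gamma:=1-\Big(\frac{(1-\zeta)n}{n+1}\Big)^n<1-\frac1e.$$

The second stage ends when $d'+1$ points have been accepted. Suppose that $z_0,\dots,z_{r-1}$ have been accepted. Choose a nonzero affine function $\phi_r$ that vanishes at these points, with $\phi_0=1$. Let $\bar z$ be the centroid of the current $P$. A point $z$ maximizing $|\phi_r|$ over $(1-\zeta)\bar z+\zeta P$ is found from two LP problems, and (3) is solved there. The point is accepted as $z_r$ if $h(z)\le U+2\eta'$. Otherwise the step is repeated with the updated $P$.

### 2.4. CCP algorithm

A run with given parameters proceeds as follows.

1. Put $\eta=\eta_0$ and $K=\operatorname{conv}\{\pi p_0,\dots,\pi p_{d'}\}$.
2. Let $c$ be the mean of the $p_r$, and compute the directions $u_i$ at $c$. Evaluate at all points $c+\sum_i\xi_i\tau_iu_i$ with $\xi\in M^{-1}\mathbb Z^n$ and $\|\xi\|\le M$.
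3. Compute the center $\hat p_r$ of each point $(p_r+c)/2$. Let $\sigma$ be the affine map with $\sigma(\pi\hat p_r)=\hat p_r$ for all $r$.
4. Perform the LP subiterations. Let $b_r$ be an optimal step in (3) at the accepted point $z_r$.
5. Put $K:=P$, $p_r:=\sigma(z_r)+b_r$ and $\eta:=\eta'$. Return to Step 2.

The run *breaks down* if a required linear system is singular or if $K$ has empty interior. Steps 2 and 3 use at most $(2M^2+1)^n+(n+2)ns$ evaluations. Note that this number does not depend on $\delta$.

### 2.5. Finding the parameters

For a target factor $\rho\in(0,1)$, the method CCP($\rho$) enumerates all pairs consisting of a parameter list and a positive integer $\Lambda$. It makes one run for each pair in turn. Evaluations whose overall number is a perfect square are reserved for an enumeration of $\mathbb Q^n$. Let $\bar f$ be the least objective value at a feasible point evaluated so far, initially $+\infty$.

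Let $x^N$ have the least merit value among the first $N$ points of the current run. The run is abandoned if it breaks down, or as soon as one of the conditions

$$\|x^N\|\le\Lambda,\qquad g_j(x^N)\le\Lambda\rho^N\quad(j\ge1),\qquad f(x^N)\le\bar f+\Lambda\rho^N \tag{4}$$

fails, with the current $\bar f$, for some $N$ already reached.

## 3. Convergence

In this section the upper bound is proved. Lemma 1 counts the LP subiterations. Lemmas 2–4 describe the problem near a solution, and Lemmas 5 and 6 treat Steps 2 and 3. Theorem 7 shows that suitable parameters exist, and Theorem 8 gives the rate of CCP($\rho$). Finally, Theorem 9 removes the need to know $s$ or $d$.

The first lemma uses Grünbaum's theorem [5]: a closed half-space containing the centroid of a convex body in $\mathbb R^k$ contains at least the fraction $(k/(k+1))^k$ of its volume. The space $\mathbb R^0$ is given volume one. Put $C_0=(1+2/\zeta)^{n+1}$.

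**Lemma 1.** *Let $K$ have nonempty interior and put $h^*=\min_Kh$. The subiterations end after a finite number $N$ of evaluations, and the final $P$ has the following properties.*

1. *$\operatorname{vol}P\le3^{d'}\gamma^{N-d'-2}\operatorname{vol}K$.*
2. *$P\supset\{z\in K:h(z)\le h^*+2\eta'\}$, and $h(z_r)\le h^*+3\eta'$ for all $r$.*
3. *Every point of $P$ is an affine combination $\sum\mu_rz_r$ with $\sum|\mu_r|\le C_0$.*

**Proof.** The case $d'=0$ is immediate, so let $d'\ge1$. The inclusion in part 2 holds at all times, because $\check h\le h$ and $U\ge h^*$. Hence $\operatorname{vol}P$ is bounded away from zero.

In the first stage, a zero subgradient ends the stage. Any other cut multiplies $\operatorname{vol}Q$ by at most $\gamma$, where initially $Q=K$. While the stage continues, the homothety with ratio $1/3$ about a minimizer of $\check h$ on $K$ maps $P$ into $Q$. Since $P$ never grows, the stage ends after a finite number $N_1$ of evaluations, with

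$$\operatorname{vol}P\le3^{d'}\gamma^{N_1-1}\operatorname{vol}K,\qquad U\le h^*+\eta'.$$

A trial point of the second stage has the form $z=(1-\zeta)\bar z+\zeta z'$ with $z'\in P$. It is the centroid of $(1-\zeta)P+\zeta z'\subset P$. A rejected point lies outside the updated $P$, so each rejection multiplies $\operatorname{vol}P$ by at most $\gamma$. This proves termination and parts 1 and 2.

Accepted points remain in $P$. For $r\ge1$ the function $\phi_r$ therefore has a zero in $P$, and $|\phi_r(z_r)|\ge(\zeta/2)\max_P|\phi_r|$. This also holds for $r=0$. Thus the $z_r$ are affinely independent. Applying $\phi_r$ to a point $\sum\mu_lz_l$ of the final $P$ gives

$$|\mu_r|\le\frac2\zeta\Big(1+\sum_{l>r}|\mu_l|\Big),$$

and part 3 follows. □

The runs commute with translations and with adding a constant to $f$. Up to and including Theorem 7, it is therefore assumed that $x^*=0$ and $f^*=0$. Fix an integer $\Gamma\ge1+\sum\lambda_j^*$. The inequality $f+\sum\lambda_j^*g_j\ge f^*$ gives

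$$\operatorname{err}(x)\le F(x)-f^*\le(1+\Gamma)\operatorname{err}(x). \tag{5}$$

Write

$$f_j(x)=f_j(0)+a_j^Tx+D_j(x),\qquad a_j=\nabla f_j(0).$$

Here $f_j(0)\le0$, and $D_j$ is convex and nonnegative. The index $j$ is *active* if $f_j(0)=0$.

A *group* is a nonempty set of active indices with a common exponent $\alpha_j=\alpha>1/s$. It comes with a *group function* $L=\sum\lambda_jf_j$, whose weights are positive on the group and sum to one. The next lemma provides the exact data that the parameters will approximate.

**Lemma 2.** *There are a basis $v_1,\dots,v_n$, a number $q\ge n-d$, exponents and orders as in Section 2.1, and disjoint groups with the following properties.*

*(a) Among indices $i$ with equal exponents, the curved ones precede the linear ones. Every $j$ outside the groups has $\alpha_j=1/s$. One group has exponent one and satisfies $\nabla L(0)=0$.*

*(b) If $\beta_i<\alpha_j$, then $a_j^Tv_i=0$. If $i$ is linear and $L$ is a group function with exponent $\beta_i$, then $\nabla L(0)^Tv_i=0$.*

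*(c) As $t\to0$, one has $D_j(tv_i)=O(|t|^{\alpha_j/\beta_i})$. For linear $i$, this holds with $o$ in place of $O$.*

*(d) Each linear $i$ has a function $L_i=f_j$ from a group with exponent $\beta_i$. Each curved $i$ has a group function $L_i$ with exponent $k_i\beta_i$. The forms*

$$\ell_i(x)=x^T\nabla\big(\partial_{v_i}^{k_i-1}L_i\big)(0)$$

*satisfy $\ell_i(v_i)\ne0$ and $\ell_i(v_l)=0$ for $l>i$.*

*(e) For every exponent $\beta<1$ of an active index there is a vector $b_\beta\in\operatorname{span}\{v_i:\beta_i=\beta\}$ such that $a_j^Tb_\beta\le-1$ for all active $j$ with $\alpha_j=\beta$.*

**Proof.** Start with $V=\mathbb R^n$ and $\beta=1$, and alternate the two steps below. To *record* a triple $(L,v,k)$ means to take it as the next triple $(L_i,v_i,k_i)$, put $\beta_i=\beta$, and replace $V$ by $V\cap\ker\ell_i$.

*Step A.* Consider the nonnegative combinations of ungrouped active functions whose gradient at zero is orthogonal to $V$. Choose one with largest support. If this support is nonempty, make it a group with exponent $\beta$, and let the normalized combination be its function $L$. While $a_j^Tv\ne0$ for some $j$ in this group and some $v\in V$, record $(f_j,v,1)$.

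*Step B.* Consider the triples $(L,v,k)$ in which $L$ is a group function, $v\in V$, and $k<s$ is the order of the first nonzero derivative of $t\mapsto L(tv)$ at zero. Since $L\ge0$ on $V$, the order $k$ is even. The ratio of the triple is $\alpha/k$, where $\alpha$ is the exponent of $L$. Stop if no ratio exceeds $1/s$. Otherwise let $\beta$ be the largest ratio. Record triples with this ratio as long as the current $V$ admits one, and return to Step A.

Each recording has $\ell_i(v_i)=\partial_{v_i}^{k_i}L_i(0)\ne0$ and lowers $\dim V$ by one. Hence the construction ends. The value of $\beta$ decreases strictly between passes, since the remaining old triples have smaller ratios and a new group has ratios at most $\beta/2$. Complete the basis with a basis of the final $V$, and give the remaining indices the exponent $1/s$.

In the first Step A, the Lagrangian

$$\Big(1-\sum_{j\ge1}\lambda_j^*/\Gamma\Big)f_0+\sum_{j\ge1}(\lambda_j^*/\Gamma)f_j$$

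is an eligible combination. The first group thus contains $0$ and every $j$ with $\lambda_j^*>0$. Properties (a), (b) and (d) now follow from the construction.

If $\alpha_j\le\beta_i$, then (c) follows from $D_j(tv_i)=O(t^2)$. Otherwise the group of $j$ was formed before $v_i$ was chosen, and its function satisfies $L(tv_i)=\sum\lambda_lD_l(tv_i)$. If this has an order $k<s$, then Step B ensures $k\beta_i\ge\alpha_j$, strictly when $i$ is linear. If not, it is $O(|t|^s)$, and $s\beta_i\ge\alpha_j$, again strictly when $i$ is linear. This proves (c). Applied to the first group, (b) and (c) show that $v_{q+1},\dots,v_n$ are flat. Hence $n-q\le d$.

After Step A, no nontrivial nonnegative combination of the ungrouped active gradients is orthogonal to $V$. Indeed, on the previous $V$ such a combination would agree with a linear combination of the gradients in the new group. Subtracting the latter and adding a large multiple of $\nabla L(0)$ would give a larger support. Gordan's theorem therefore gives $b\in V$ with $a_j^Tb\le-1$ for all ungrouped active $j$.

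Let $\beta$ be the next exponent, or $1/s$ after the last pass. This $V$ is spanned by the $v_i$ with $\beta_i\le\beta$. By (b), deleting the components of $b$ with $\beta_i<\beta$ gives the vector in (e). □

Take these exponents and orders as parameters. Let the $\bar v_i$ be rational approximations of the $v_i$. Let $\bar L_i=L_i$ for linear $i$. For curved $i$, replace the weights in $L_i$ by rational approximations with the same support.

From here to the end of Theorem 7, the symbols $O$ and $o$ refer to the limit in which $\eta\to0$, the points considered tend to zero, and the approximation errors tend to zero. The estimates in each conclusion are uniform, given the constants and rates in its hypotheses.

Let $y_i(x)$ be the coordinates of $x$ in the basis $(v_i)$. The numbers $y_i(x)/\tau_i$ are its *scaled coordinates*, and $B_\eta$ is the box where all of them lie in $[-1,1]$. Four terms will be used.

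- A vector is *short* if its scaled coordinates are $O(1)$.
- A short vector is *negligible* if its scaled coordinates, except possibly the linear ones, are $o(1)$.
- A point $x$ is *low* if $f_j(x)\le O(\eta^{\alpha_j})$ for all $j$.
- A point $x$ is *central* if $(1+\kappa)x$ is low for a fixed $\kappa>0$.

Lemma 2(b), (c) and convexity give

$$\begin{aligned}|a_j^Tb|+D_j(b)&=O(\eta^{\alpha_j})&&\text{for short }b,\\ D_j(b)&=o(\eta^{\alpha_j})&&\text{for negligible }b.\end{aligned} \tag{6}$$

Short vectors and central points are therefore low. If $x$ is central and $b$ is short, then $x+b$ is central, since $(1+\kappa/2)(x+b)$ is a convex combination of $(1+\kappa)x$ and a short vector.

The next lemma extends conjugate hyperplanes to higher orders. Note that $x$ may tend to zero arbitrarily slowly compared with $\eta$, so a Taylor expansion in $x$ would not suffice.

**Lemma 3.** *Let $i$ be curved. Write $v=v_i$, $k=k_i$, $\tau=\tau_i$ and $D(x)=L_i(x)-\nabla L_i(0)^Tx$. Assume that $D((1+\kappa)x)=O(\tau^k)$ for a fixed $\kappa>0$, and that $y_l(x)=O(\tau_l)$ whenever $\beta_l>\beta_i$. Then*

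$$\partial_v^{k-1}L_i(x)=\ell_i(x)+o(\tau),\qquad \ell_i(x)=O(\tau).$$

**Proof.** By Lemma 2, $D(tv)=O(|t|^k)$ and $\partial_vD=\partial_vL_i$. Convexity gives $D(x+tv)=O(\tau^k)$ for $|t|\le\tau$. The Taylor polynomial of degree $k-1$ in $t$ satisfies the same bound. Comparing norms on polynomials gives

$$\partial_v^rD(x)=O(\tau^{k-r}),\qquad 0\le r\le k-1. \tag{7}$$

By (6), $D=O(\tau^k)$ on $2B_\eta$. Convexity then gives $\tau_l\nabla D(\tau v)^Tv_l=O(\tau^k)$ for every $l$. Since this holds for all small $\eta$,

$$\nabla D(tv)^Tv_l=O(t^{k-\beta_l/\beta_i})\quad\text{as }t\downarrow0.$$

For $r\le k-2$, the $r$th derivative of this function at zero thus vanishes unless $\beta_l\ge(k-r)\beta_i$. In the latter case $\beta_l>\beta_i$, and $y_l(x)=O(\tau^{k-r})$ by assumption. Hence

$$\frac{d^r}{dt^r}\nabla D(tv)^Tx\Big|_{t=0}=O(\tau^{k-r}),\qquad 0\le r\le k-2. \tag{8}$$

Now consider

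$$\phi(t)=D(x+tv)-D(tv)-\nabla D(tv)^Tx,$$

which is nonnegative by convexity. By (7) and (8), $\phi^{(r)}(0)=O(\tau^{k-r})$ for $r\le k-2$. Since $k+1\le s$, one also has $\phi^{(k)}(t)=O(\|x\|)$ for $|t|\le1$.

Fix $\Lambda\ge1$ and expand the two inequalities $\phi(\pm\Lambda\tau)\ge0$. As $k-1$ is odd, they give

$$|\phi^{(k-1)}(0)|\le C\tau\,(1/\Lambda+\Lambda\|x\|),$$

with $C$ independent of $\Lambda$. Since $x\to0$ and $\Lambda$ is arbitrary, $\phi^{(k-1)}(0)=o(\tau)$. This derivative equals $\partial_v^{k-1}L_i(x)-\ell_i(x)$, which proves the first claim. The second follows from (7). □

The shape of the set of low points can now be described.

**Lemma 4.** *(i) If $x$ is low, then $y_i(x)=O(\tau_i)$ for $i\le q$, and $|a_j^Tx|+D_j(x)=O(\eta^{\alpha_j})$ for every grouped $j$.*

*(ii) If $x$ is central and $b$ is short, then $\nabla D_j(x)^Tb=O(\eta^{\alpha_j})$ for all $j$. If $b$ is negligible, then both $\nabla D_j(x)^Tb$ and $D_j(x+b)-D_j(x)$ are $o(\eta^{\alpha_j})$.*

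**Proof.** (i) Consider a group with exponent $\alpha$ and function $L$. Suppose that $y_l(x)=O(\tau_l)$ is known for all $l$ with $\beta_l>\alpha$ and all curved $l$ with $\beta_l=\alpha$. Then $\nabla L(0)^Tx=O(\eta^\alpha)$ by Lemma 2(b). Each $j$ in the group has $a_j^Tx\le f_j(x)\le O(\eta^\alpha)$. As the weights are positive, it follows that $|a_j^Tx|=O(\eta^\alpha)$, and then that $D_j(x)=O(\eta^\alpha)$.

Assume inductively that $y_l(x)=O(\tau_l)$ for $l<i$, where $i\le q$. By Lemma 2(a), (d), the preceding argument applies to the group from which $L_i$ is formed. For linear $i$ it gives $\ell_i(x)=O(\tau_i)$ directly. For curved $i$ the same bound follows from Lemma 3 applied to $x/2$. By Lemma 2(d), $y_i(x)=O(\tau_i)$. When the induction is complete, the argument applies to every group.

(ii) For ungrouped $j$, the claims follow from $\nabla D_j=o(1)$ near zero and $\|b\|=O(\eta^{1/s})$. Let $j$ be grouped. The first claim follows from (i) and

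$$D_j(x)-D_j(x-b)\le\nabla D_j(x)^Tb\le D_j(x+b)-D_j(x). \tag{9}$$

Let $b$ be negligible and fix a small $\varepsilon>0$. Then

$$D_j(x\pm b)\le(1-\varepsilon)D_j\Big(\frac{x}{1-\varepsilon}\Big)+\varepsilon D_j\Big(\pm\frac b\varepsilon\Big)\le D_j(x)+C\varepsilon\eta^{\alpha_j}+o(\eta^{\alpha_j}).$$

The last step uses (6) and convexity on the segment from $x$ to $(1+\kappa)x$. Since $\varepsilon$ is arbitrary, (9) gives both remaining claims. □

It is shown next that the computed directions and centers are accurate in scaled coordinates.

**Lemma 5.** *Let $p$ be central. Sufficiently far in the limit, (1) and (2) have unique solutions, and the following statements hold.*

*(i) The matrix whose columns are the scaled coordinates of $\tau_1u_1,\dots,\tau_nu_n$ is $I+E+o(1)$. Here $E$ is bounded, strictly upper triangular, and zero outside the rows with linear indices.*

*(ii) One has $y_i(\hat p)=o(\tau_i)$ for curved $i$, and $y_i(\hat p)=O(\tau_i)$ for linear $i$.*

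**Proof.** For $i\le q$ and $l\le n$, put

$$A_{il}=\frac{\tau_l}{\tau_i}w_i^Tv_l,\qquad A^0_{il}=\lim_{\eta\to0}\frac{\tau_l}{\tau_i}\ell_i(v_l).$$

By Lemma 2(a), (d), the matrix $A^0$ is lower triangular with nonzero diagonal, and its curved rows vanish outside the curved columns. Statement (i) is proved by induction on the column $i$, together with the following claim for $i\le q$:

$$A_{il}=O(1)\text{ for all }l,\qquad A_{il}=A_{il}^0+o(1)\text{ if $i$ is curved or $l$ is linear}. \tag{10}$$

Let $v_i'$ be the vector in $\bar v_i+\operatorname{span}\{\bar v_l:l\le i'\}$ whose coordinates $y_1,\dots,y_{i'}$ vanish. Then $v_i'=v_i+o(1)$. Since $\tau_l\ge\tau_i$ for $l>i'$, the scaled coordinates of $\tau_iv_i'$ tend to the $i$th unit vector. Write

$$\tau_iu_i=\tau_iv_i'+\sum_{l\le i'}\xi_l\tau_lv_l'.$$

The equations in (1) become

$$\sum_{l\le i'}(A_{rl}+o(1))\xi_l=-A_{ri}+o(1),\qquad r\le i'.$$

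List the curved indices first. By the induction hypothesis, the matrix is within $o(1)$ of a bounded block lower triangular matrix. Its two diagonal blocks are principal submatrices of $A^0$ and are invertible. The right-hand side is bounded, and it is $o(1)$ in the curved rows. Thus $\xi$ is unique and bounded, and its curved components are $o(1)$. This proves (i) for column $i$. In particular, $\tau_i(u_i-v_i)$ is negligible.

If $i$ is linear, then $w_i=a_j+\nabla D_j(p)$ with $\alpha_j=\beta_i$, and (10) follows from Lemma 4(ii).

Let $i$ be curved, put $\alpha=k_i\beta_i$, and let $x\in p+B_\eta$. Lemmas 2(b) and 4 give, for bounded $t$,

$$\bar L_i(x+t\tau_iu_i)=L_i(x+t\tau_iv_i)+o(\eta^\alpha).$$

The central difference of $L_i$ along $v_i$ approximates $\partial_{v_i}^{k_i-1}L_i(x)$ with error $O(\tau_i^2)$, because $k_i+1\le s$. Lemma 3 therefore gives

$$G_i(x)=\ell_i(x)+o(\tau_i)\quad\text{uniformly on }p+B_\eta. \tag{11}$$

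For $j$ in the group of $L_i$, consider the function $\xi\mapsto\eta^{-\alpha}f_j(p+\sum_l\xi_l\tau_lv_l)$ on any fixed cube. It is bounded by Lemma 4(i). Its derivatives of order $s$ are $O(\eta^{1-\alpha})=O(1)$, since $\tau_l\le\eta^{1/s}$. Taylor's formula then bounds all intermediate derivatives. As a function of $\xi$ on the unit cube, $(G_i-\ell_i)/\tau_i$ thus has bounded second derivatives, and it tends to zero uniformly by (11). Its gradient at $\xi=0$ must tend to zero. This is (10), and the induction is complete.

Finally, write $\hat p-p=\sum_{l\text{ curved}}\xi_l\tau_lu_l$. After its $i$th equation is divided by $\tau_i$, system (2) has a bounded right-hand side, and its matrix tends to the curved block of $A^0$. Hence $\hat p-p$ is unique and short. By (10) and (11), every curved $i$ satisfies

$$\ell_i(\hat p)=G_i(p)+w_i^T(\hat p-p)+o(\tau_i)=o(\tau_i).$$

The first $q$ scaled coordinates of $\hat p$ are bounded by Lemma 4(i). Inverting the curved block of $A^0$ now gives (ii). □

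A low point may have an error much larger than $\eta$ when some $\alpha_j<1$. The grid in Step 2 corrects this.

**Lemma 6.** *Let $c$ be central. If $M$ is a sufficiently large constant, then the grid in Step 2 contains a point with $F=O(\eta)$.*

**Proof.** With the vectors of Lemma 2(e), put $b=\sum_\beta\Lambda_\beta\eta^\beta b_\beta$, where the constants $\Lambda_\beta>0$ are to be chosen. The points $x\in c+B_\eta$ are central with a common $\kappa$. Convexity gives

$$f_j(x+b)\le C\eta^{\alpha_j}+a_j^Tb+D_j((1+1/\kappa)b),$$

where $C$ does not depend on the $\Lambda_\beta$.

Let $j$ be active with $\alpha_j=\alpha<1$. By Lemma 2(b), (e),

$$a_j^Tb\le-\Lambda_\alpha\eta^\alpha+o(\eta^\alpha).$$

Split the $D_j$ term by convexity. The parts with $\beta\ge\alpha$ contribute $O(\eta^{2\alpha})$. The others contribute $O(\eta^\alpha)$ by (6), with a constant that involves only the $\Lambda_\beta$ with $\beta<\alpha$. Choosing the $\Lambda_\beta$ in increasing order of $\beta$ therefore makes $f_j(x+b)\le0$ for all such $j$.

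Inactive functions are negative near zero, and functions with $\alpha_j=1$ are at most $O(\eta)$ at $x+b$. Thus $F=O(\eta)$ on $c+b+B_\eta$. The matrix in Lemma 5(i) and its inverse are bounded, so the grid meets this box when $M$ is large enough. □

The rate of a run with suitable parameters can now be established.

**Theorem 7.** *Assume (A1) and (A2), and let $\rho\in(0,1)$ satisfy $\rho^d\ge(1-1/e)^s$. There is a parameter list for which the run never breaks down, the evaluated points are bounded, and $F(x^N)-f^*=O(\rho^N)$.*

**Proof.** Put $\omega=1/((2n+2)C_0)$, and fix $\vartheta\in(0,1)$ with $\vartheta^2(1+\omega)>1$. By (6) and convexity, there is an $\varepsilon_1>0$ such that $f_j\le\eta^{\alpha_j}$ on $\varepsilon_1B_\eta$ for all $j$ and all small $\eta$. Let $K^0$ be the initial polytope. For a fixed $\varepsilon_0\in(0,\varepsilon_1/6]$, the following conditions will hold at the start of every NLP iteration.

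- (I1) $\{z:\|z\|\le\varepsilon_0\eta^{1/s}\}\subset K\subset K^0$.
- (I2) Each point of $K$ is an affine combination $\sum\mu_r\pi p_r$ with $\sum|\mu_r|\le C_0$.
- (I3) $f_j(\vartheta p_r)\le5\eta^{\alpha_j}$ and $\|p_r\|\le\eta_0^{1/(2s)}$ for all $j$ and $r$.

The constants $R$ and $M$ are chosen first, and then $\delta$. Finally, $\eta_0$ and the approximation errors are taken so small that the estimates below hold for all $\eta\le\eta_0$.

*Initial points.* Fix a simplex in $(-1,1)^{d'}$ with zero in its interior. Choose rational points $p_r\in\varepsilon_1B_{\eta_0}$ whose last $d'$ scaled coordinates are close to $\varepsilon_1$ times its vertices. Then (I1)–(I3) hold for a sufficiently small fixed $\varepsilon_0$, and $K^0$ has diameter $O(\eta_0^{1/s})$.

*Centrality.* Assume (I1)–(I3). Since $0\in K$, there is an affine combination $b=\sum\mu_rp_r$ with $\pi b=0$ and $|\mu_r|\le C_0$. Lemma 4(i), applied to the points $\vartheta p_r$, gives $y_i(b)=O(\tau_i)$ for $i\le q$. As $b$ lies in the span of $\bar v_1,\dots,\bar v_q$, it is short.

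Let $p$ be $c$ or one of the points $(p_r+c)/2$. Its weights with respect to the $p_r$ are at least $1/(2n+2)$. Hence $x=p+\omega(p-b)$ lies in their convex hull, and $\vartheta x$ is low. The identity

$$\vartheta^2(1+\omega)p=\vartheta(\vartheta x)+(1-\vartheta)\frac{\vartheta^2\omega}{1-\vartheta}\,b$$

shows that $p$ is central, with constants independent of $\delta$. Lemmas 5 and 6 therefore apply, and Lemma 6 determines $M$.

*The LP problem.* By (I1) and (I2), the map $\sigma$ is well defined and $\pi\sigma(z)=z$. For $z\in K$, the point $\sigma(z)$ is an affine combination of the centers with bounded coefficients. Its curved scaled coordinates are thus $o(1)$, and its linear ones are $O(1)$. By Lemma 5(i), $R$ can be fixed independently of $\delta$ so that some $b\in T$ cancels the linear coordinates of $\sigma(z)$.

All $b\in T$ are negligible. By Lemma 4(ii) and (6), they satisfy, for each fixed real $t$,

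$$\nabla f_j(c)^Tb=a_j^Tb+o(\eta^{\alpha_j}),\qquad f_j(tb)\le t\,a_j^Tb+o(\eta^{\alpha_j}). \tag{12}$$

The function of the first group is nonnegative and has zero gradient at the origin. Averaging the constraints of (3) with its weights gives

$$h(z)\ge-\eta'+o(\eta)\ge-2\eta',\qquad z\in K. \tag{13}$$

Now let $\|z\|\le\varepsilon_0(\eta')^{1/s}$. Choose the cancelling step $b\in T$ and put $x=\sigma(z)+b$. Then $y_i(x)=o(\tau_i)$ for $i\le q$, and $\pi x=z$. Since $\delta$ is fixed, $x\in3\varepsilon_0B_{\eta'}$. Convexity and (12) give

$$\begin{aligned}f_j(\sigma(z))+\nabla f_j(c)^Tb&\le\tfrac12f_j(2x)+\tfrac12f_j(-2b)+\nabla f_j(c)^Tb\\ &\le\tfrac12(\eta')^{\alpha_j}+o(\eta^{\alpha_j}).\end{aligned}$$

Thus $h(z)\le0$.

*The next iteration.* By (13) and Lemma 1, the final $P$ contains every $z\in K$ with $h(z)\le0$. This proves (I1) for $\eta'$, and (I2) follows from Lemma 1 as well. Since $h^*\le0$, the accepted points have $h(z_r)\le3\eta'$. Hence

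$$f_j(\sigma(z_r))+\nabla f_j(c)^Tb_r\le4(\eta')^{\alpha_j}.$$

Using (12) once more, one obtains

$$\begin{aligned}f_j\big(\vartheta(\sigma(z_r)+b_r)\big)&\le\vartheta f_j(\sigma(z_r))+(1-\vartheta)f_j\Big(\frac{\vartheta b_r}{1-\vartheta}\Big)\\ &\le4(\eta')^{\alpha_j}+o(\eta^{\alpha_j})\le5(\eta')^{\alpha_j}.\end{aligned}$$

The new points project into $K^0$, and their first $q$ coordinates are $O(\tau_i)$. Their norms are therefore $O(\eta_0^{1/s})$. This proves (I3). In particular, the run never breaks down and its points are bounded.

*Counting evaluations.* After $\nu$ NLP iterations, (I1) bounds $\operatorname{vol}K$ below by a constant times $\delta^{\nu d'/s}$. By Lemma 1, the number of evaluations made so far is at most

$$\frac{d'}{s}\,\frac{\nu\ln(1/\delta)}{\ln(1/\gamma)}+C\nu+C',$$

where $C$ is independent of $\delta$ and $\nu$, and $C'$ is independent of $\nu$. Since $d'\le d$ and $\gamma<1-1/e$, one has $d'\ln(1/\rho)<s\ln(1/\gamma)$. Choose $\delta$ so small that the count is at most $\nu\ln(1/\delta)/\ln(1/\rho)+C'$. By Lemma 6, the least merit value after $\nu$ iterations is $O(\delta^\nu)$. It is therefore $O(\rho^N)$ after $N$ evaluations. □

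The main upper bound follows. It needs neither a good starting point nor knowledge of the structure in Lemma 2.

**Theorem 8.** *Let $0<\rho<1$. On every problem satisfying (A1), (A2) and $\rho^d\ge(1-1/e)^s$, the method CCP($\rho$) has asymptotic factor at most $\rho$. This bound is attained by a bounded sequence of evaluated points. In particular, $\rho=(1-1/e)^{s/n}$ may be used for all problems satisfying (A1) and (A2).*

**Proof.** Take the parameters of Theorem 7 and a sufficiently large $\Lambda$. By (5) and $\bar f\ge f^*$, this run always satisfies (4). Hence only finitely many runs are abandoned.

By (A2), strictly feasible rational points come arbitrarily close to $x^*$. Thus $\bar f\to f^*$. The last run satisfies (4) for every $N$ and every later value of $\bar f$. It follows that $\|x^N\|\le\Lambda$ and $\operatorname{err}(x^N)\le\Lambda\rho^N$. This run receives $N-O(\sqrt N)$ of the first $N$ evaluations, which proves the claim. □

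The target factor can be chosen automatically. For this purpose, consider the Karush–Kuhn–Tucker residual

$$\operatorname{res}(x)=\min_{\lambda\ge0}\max\Big\{\big\|\nabla f(x)+\textstyle\sum\lambda_j\nabla g_j(x)\big\|_1,\ -\sum\lambda_jg_j(x),\ g_1(x),\dots,g_m(x)\Big\}.$$

It is obtained from one LP problem at any evaluated point.

**Theorem 9.** *There is one deterministic method, given neither $s$ nor $d$, whose asymptotic factor is at most $\exp(-s/(75d))$ on every problem satisfying (A1) and (A2). The bound is read as zero when $d=0$. It also holds for the least residual among the first $N$ points.*

**Proof.** Convexity of the Lagrangian gives

$$\operatorname{err}(x)\le(1+\|x-x^*\|)\operatorname{res}(x). \tag{14}$$

Conversely, let $x$ lie in a fixed bounded set, and let $\operatorname{err}(x)\le\varepsilon$ with $0<\varepsilon\le1$. Since $F\ge f^*$, Taylor's formula gives

$$\min_{\|b\|\le\sqrt\varepsilon}\max_j\{f_j(x)+\nabla f_j(x)^Tb\}\ge f^*-O(\varepsilon).$$

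By LP duality there is a $\lambda\ge0$ with $\sum\lambda_j\le\Gamma$ and

$$f(x)+\sum\lambda_jg_j(x)-\sqrt\varepsilon\,\Big\|\nabla f(x)+\sum\lambda_j\nabla g_j(x)\Big\|_1\ge f^*-O(\varepsilon).$$

Here $f(x)\le f^*+\varepsilon$ and $\sum\lambda_jg_j(x)\le\Gamma\varepsilon$. Consequently,

$$\operatorname{res}(x)=O(\sqrt\varepsilon). \tag{15}$$

Put $\rho_l=\exp(-2.1\cdot2^l)$ for $l\in\mathbb Z$. The method works in rounds $\nu=1,2,\dots$. In round $\nu$ it takes $l=\nu,\nu-1,\dots,-\nu$ in turn, and runs CCP($\rho_l$) from the start for $2^{\nu-l}$ evaluations. The round is ended as soon as an evaluated point satisfies

$$(1+\|x\|)\operatorname{res}(x)\le\exp(-2^\nu).$$

Fix $l$ with $\rho_l^d\ge(1-1/e)^s$. For large $\nu$, Theorem 8 shows that the run with this $l$ would find a point in a fixed bounded set with error at most $\exp(-2.05\cdot2^\nu)$. By (15), this point passes the test. Every sufficiently late round therefore succeeds within $2^{\nu-l+1}$ evaluations.

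The first $\nu+1$ rounds thus use at most $2^{\nu-l+3}+O(1)$ evaluations. By (14), both the error and the residual have asymptotic factor at most $\exp(-2^{l-3})$. If $d=0$, every $l$ is allowed. Otherwise, since $-\ln(1-1/e)>0.458$, the largest allowed $l$ satisfies

$$2^{l-3}>\frac{0.458\,s}{33.6\,d}>\frac{s}{75d}.\qquad\square$$

## 4. Worst-case problems

It remains to show that the exponent $s/d$ cannot be improved by more than a constant factor. The construction uses the resisting strategy of [15] and local smoothing as in [1,6]. Successive stages are joined so that a single function of class $C^s$ is difficult for all $N$.

**Theorem 10.** *Let $s\ge3$ and $1\le d\le n$. For every deterministic method there is an unconstrained problem satisfying (A1) and (A2), with flat dimension at most $d$, such that*

$$\operatorname{err}_N\ge\frac1{16s}\,2^{-(s+7)N/d}\quad\text{for all }N\ge1.$$

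*This holds even if an evaluation returns all derivatives that exist at the point.*

**Proof.** It suffices to treat $n=d$, since the term $\sum_{i>d}x_i^2$ may then be added. Put

$$\mu=\frac1{16s},\qquad r=\frac12-4\mu,\qquad\theta=2^{-s-7}.$$

Then $r>1/3$, $\theta\le\mu/16$ and $\theta<2^{-s-1}\le r^s$.

*One stage.* For a permutation $i_1,\dots,i_d$ and signs $\epsilon_1,\dots,\epsilon_d$, let

$$\varphi(x)=\max\Big\{\|x\|-1,\ \max_{1\le l\le d}(\epsilon_lx_{i_l}-l\mu/d)\Big\}.$$

Let $\psi$ be the convolution of $\varphi$ with a fixed smooth even probability density supported in $\|x\|\le\mu/(4d)$. There are finitely many such functions. Each is smooth and convex, with $\varphi\le\psi\le\varphi+\mu/(4d)$. Hence

$$\|x\|-1\le\psi(x)\le\|x\|.$$

Define $a$ by $a_{i_l}=-\epsilon_l/2$. The cube $\|x-a\|\le r$ lies in the unit cube, and $\psi\le-3\mu$ on it.

Let $\tilde\psi$ be any function of the same kind, and put $\chi(x)=-2\mu+\theta\tilde\psi((x-a)/r)$. The preceding bounds give

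$$-2\mu-\theta\le\chi(x)\le-2\mu+3\theta\big(\psi(x)+3/2\big).$$

Therefore

$$\chi-\psi>\mu/2\ \text{ where }\|x-a\|\le r,\qquad\psi-\chi>\mu/2\ \text{ where }\psi\ge-\mu. \tag{16}$$

*Joining the stages.* Take any sequence $\psi_0,\psi_1,\dots$ of these functions, with associated points $a^0,a^1,\dots$. Starting from $c^0=0$ and $b_0=0$, put

$$c^{k+1}=c^k+r^ka^k,\qquad b_{k+1}=b_k-2\mu\theta^k,\qquad\Psi_k(x)=b_k+\theta^k\psi_k\Big(\frac{x-c^k}{r^k}\Big).$$

The cubes $Q_k=\{x:\|x-c^k\|\le r^k\}$ are nested.

Fix a smooth convex function $H$ that equals $\max\{t,0\}$ for $|t|\ge1$, and let $S_\varepsilon(t,t')=t'+\varepsilon H((t-t')/\varepsilon)$. This function is convex and nondecreasing in both arguments. It is at least $\max\{t,t'\}$, with equality when $|t-t'|\ge\varepsilon$. Define smooth convex functions by

$$f^{(0)}=\Psi_0,\qquad f^{(k+1)}=S_{\mu\theta^k/2}\big(f^{(k)},\Psi_{k+1}\big).$$

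By induction and (16), $f^{(k)}\ge\Psi_k$ everywhere, with equality on $Q_k$. Moreover,

$$f^{(k+1)}-f^{(k)}=S_{\mu\theta^k/2}(\Psi_k,\Psi_{k+1})-\Psi_k,$$

since both sides vanish outside $Q_k$. This difference is $\theta^k$ times one of finitely many smooth compactly supported functions of $(x-c^k)/r^k$. Its $C^s$ norm is $O((\theta/r^s)^k)$.

Hence $f^{(k)}$ increases to a convex function $f$ of class $C^s$. The minimum of $f$ is attained, because $f\ge\|x\|-1$. At the common point of the cubes, $f$ has the value $\lim b_k$. Thus $f^*\le b_{k+1}$ for every $k$.

*Choosing the stages.* The function $\psi_k$ is selected during evaluations $kd+1,\dots,(k+1)d$. Let $x$ be the $l$th point of this block, and put $z=(x-c^k)/r^k$. Choose $i_l$ to maximize $|z_i|$ among the indices not yet used in the block. Choose $\epsilon_l$ so that $\epsilon_lz_{i_l}=|z_{i_l}|$.

Within distance $\mu/(2d)$ of $z$, no later affine piece of $\varphi$ exceeds piece $l$. Hence $\psi_k$ is determined near $z$ by the choices already made. Also $\psi_k(z)\ge-\mu$, so $x\notin Q_{k+1}$, and (16) shows that $f=f^{(k)}$ near $x$. All derivatives of $f$ at $x$ are therefore independent of later choices, and the answers are consistent with the final function.

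Every point of block $k$ satisfies

$$f(x)-f^*\ge b_k-\mu\theta^k-b_{k+1}=\mu\theta^k.$$

The first $N$ points belong to blocks with $k\le N/d$, which proves the theorem. □

Note that a method cannot avoid this factor by reporting points that it does not evaluate. Evaluating the reported point whenever $N$ is a power of two adds only $O(\log N)$ evaluations, and Theorem 10 applies to the modified method.

## 5. Conclusions

For solvable, strictly feasible convex programs of class $C^s$ in $n$ variables, with $s\ge3$, the best asymptotic factor of deterministic methods has been shown to be $\exp(-\Theta(s/n))$. The dimension $n$ may be replaced by any positive bound on the flat dimension that does not exceed $n$. This rate is attained with values, gradients, centroids, linear equations and LP subproblems. Conjugacy equations, which were introduced into the LP subproblems of [19] to gain speed in practice, are what allow each cut to cost essentially one evaluation.

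The upper bound holds for each fixed problem, and no uniform bound has been obtained on the number of evaluations needed before the rate sets in. It remains open whether $O((n/s)\log(1/\varepsilon))$ evaluations suffice, as $\varepsilon\to0$, uniformly over bounded classes of problems. The gap between the bases $1/2$ and $1-1/e$ also remains. A practical version would have to estimate the orders and groups of Lemma 2 from the iterates instead of enumerating them.
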